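\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\en}{\epsilon_{\mathrm{net}}}
\newcommand{\es}{\epsilon_{\mathrm{stat}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ext}{\mathsf{Extend}}

\title{Sparse $Q$-Learning with Bounded Memory:\\
The Sample Exponent Grows as $\log_2 H$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{dyw} proved that if the optimal $Q$-function is within $\eps$ of a
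$k$-sparse linear function of $d$ bounded features, and $k$ is constant, then
suboptimality close to $2H\eps$ can be reached with about $d^k$ samples, times a
polynomial in the horizon $H$ and the inverse accuracy. Their algorithm keeps a
record for every candidate parameter, although the policy it returns fits in about
$Hk\log d$ bits. We ask how much of this memory can be saved. For fixed $k$, $H$ and
accuracy, we show that the sample complexity with $B=d^\beta$ bits of memory,
$0<\beta<k$, is
\[
d^k\,(d^k/B)^{\log_2 H\pm O(1)},
\]
where $O(1)$ is an absolute constant. Polynomial sample complexity therefore requires
$d^{k-o(1)}$ bits. The lower bound is unconditional and holds in deterministic
systems. For $k=1$ it holds with no misspecification and for constant suboptimality.
The upper bound adapts Savitch's recursion. Our main construction is a random graph
on which this recursion is optimal, including the leading constant of its exponent.
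\end{abstract}

\section{Introduction}

Function approximation is meant to save two resources in reinforcement learning (RL).
The learner should need fewer samples than there are states, and it should store a few
parameter vectors in place of a table. Sparse linear models are a natural test of both
hopes, because a $k$-sparse vector in dimension $d$ takes only about $k\log d$ bits.

Sparsity is known to help with the first resource. For dense linear models with
misspecification $\eps$, reaching error $O(\eps)$ can take exponentially many samples
\citep{dkwy,lsw}. With constant sparsity, polynomially many suffice in bandits
\citep{dy}. \citet{dyw} extended this to RL. Their algorithm has suboptimality
$(2\eps+2\en+4\es)H$ and uses $\widetilde O(kd^kH^3\en^{-k}\es^{-2})$ samples, where
$\en$ and $\es$ are accuracy parameters.

That algorithm does not save the second resource. At each level it stores the surviving
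subset of a net of order $d^k$ sparse vectors, and it removes these one at a time. In a
bandit, such a record is unnecessary: one can try the greedy arm of each candidate in
turn and remember the best. This leads to the question we study.

\begin{center}
\emph{Can misspecified sparse $Q$-learning keep its polynomial sample complexity\\
with much less than $d^k$ bits of memory? If not, how many samples does it need?}
\end{center}

The answer to the first question is no. For the second, we determine the exponent of
$d^k/B$ up to an additive constant.

\subsection{Our Contributions}

We prove a lower bound for all algorithms with $B$ bits of memory, and we give an
algorithm that nearly attains it. Throughout, $\log$ has base $2$.

\paragraph{Our Assumption.}
The learner knows a feature map $\phi$ with values in $\mathbb{R}^d$.

\begin{assumption}\label{as}
For every state-action pair and every $k$-sparse unit vector $\theta$, we have
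$|\langle\phi(s,a),\theta\rangle|\le1$. For every level $h$ there is a $k$-sparse unit
vector $\theta_h^*$ with $|\langle\phi(s,a),\theta_h^*\rangle-Q^*(s,a)|\le\eps$ at all
state-action pairs of that level.
\end{assumption}

\citet{dyw} normalize by $\|\phi\|\le1$. Our normalization follows from theirs and is
all that their analysis uses. Up to a factor $\sqrt k$, it is the $\ell_\infty$ bound
that is common in sparse learning. We also state what each lower bound gives under
$\|\phi\|_2\le1$.

\paragraph{The Tradeoff.}
A $B$-bit algorithm carries $B$ bits from one trajectory to the next and is otherwise
unrestricted. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix integers $k\ge1$ and $H\ge16$, and reals $0<\beta<k$ and $0<\eps\le1/(4kH)$. Let
$n(d)$ be the least number of trajectories with which a $\lfloor d^\beta\rfloor$-bit
algorithm achieves suboptimality less than $2H\eps+\eps/k$, with probability at least
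$1/2$, on every MDP satisfying Assumption~\ref{as}. As $d\to\infty$,
\[
k+(k-\beta)\bigl(\lfloor\log H\rfloor-4\bigr)-o(1)
\;\le\;\frac{\log n(d)}{\log d}\;\le\;
k+(k-\beta)\lceil\log H\rceil+o(1).
\]
For $k=1$, the same bounds hold with $\eps=0$ and any fixed target suboptimality in
$(0,1)$.
\end{theorem}

With unrestricted memory, \citet{dyw} meet the same target with exponent $k$ for every
$H$. For any $\beta<k$, the exponent above is unbounded in $H$. So no algorithm meets
the target with $d^\beta\,\mathrm{poly}(H,1/\eps)$ bits and $\mathrm{poly}(d,H,1/\eps)$
samples. This covers any use of replay buffers, ensembles or sketches of that total size.

\paragraph{The Recursive Algorithm.}
Our algorithm splits the net into groups that fit in memory. For each group in turn, it
finds roll-in policies that are good for the parameters of that group at the middle
level, and then continues from those policies to the last level. Both halves are solved
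recursively. Each of the $\lceil\log H\rceil$ stages of recursion costs a factor equal to
the number of groups. Section~\ref{sec:ub} gives the details.

\paragraph{The Hardness Result.}
The lower bound comes from a layered graph of width $N$ in which only one vertex per
layer can reach the goal. This property makes $Q^*$ sparse. Wrong edges lead to decoy
vertices, which can be recognized because they have many parents. We arrange the decoys
in a hierarchy, so that collecting decoys of one kind requires recognizing those of the
kinds below it.

The direct version of this idea gains a factor $\sqrt{N/B}$ each time the depth doubles.
To gain nearly $N/B$, we place a whole staircase of decoy types between two copies of the
previous graph (Section~\ref{sec:maze}). We then name the vertices by $k$-sparse vectors,
so that $N\approx(d/k)^k$, and absorb the overlaps between names into the
misspecification error (Section~\ref{sec:k}).

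\subsection{Related Work}

The lower bounds of \citet{dyw} concern approximation error and use $d=k=1$. Those of
\citet{dy} and \citet{hao} concern the number of samples in sparse bandits and sparse
linear MDPs. None of them restricts memory. Hiding a reward of size $O(\eps)$ among many
similar actions is a standard device \citep{dkwy,dyw}, and we use it in
Section~\ref{sec:k}.

Memory--sample tradeoffs in statistical learning were established by \citet{shamir},
\citet{sd} and \citet{raz}, among others. In sparse linear regression, the number of
samples scales with $d/B$ \citep{sd}. In multi-armed bandits, small memory is compatible
with near-optimal regret unless adaptivity is also limited \citep{huang}. In our problem
the ratio $d^k/B$ is raised to a power that grows with the horizon.

The closest earlier work is on directed $st$-connectivity. Our algorithm uses the midpoint
recursion of \citet{savitch} and the partition into groups of \citet{bbrs}. See
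\citet{jp} and \citet{eden} for recent quantum and catalytic versions. \citet{epa} proved
that node-named jumping automata \citep{cr,poon} with space $S\le n^{1-\Omega(1)}$ need
time $2^{\Omega(\log^2(n/S))}$ on $n$-vertex digraphs. Quasi-polynomial hardness of
exploring a general digraph with small memory is thus their result. Our proof follows
their plan of counting progress in a recursively defined graph, with the union bound over
memory states of \citet{bc}. Their theorem leaves the constant in the exponent unspecified
and makes no promise of a sparse value function. The new points here are the sharp
coefficient of $\log H$, hardness under that promise, and the memory threshold $d^k$.
Like theirs, our bound relies on having to walk to a vertex to inspect it, so it has no
consequence for Turing machines.

\section{Preliminaries}

We write $[n]=\{0,\dots,n-1\}$. The standard basis vectors are $\mathbf e_i$, and $s[a]$
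is entry $a$ of a list $s$.

\subsection{Reinforcement Learning}

An MDP has disjoint levels of states indexed by $h\in[H]$, a finite action set and a fixed
initial state $s_0$. Rewards are nonnegative and sum to at most $1$ along every
trajectory. A policy $\pi$ maps states to actions, and $V^\pi$ is its expected total
reward. The optimal value functions are $Q^*$ and $V^*$, and the suboptimality of $\pi$ is
$V^*(s_0)-V^\pi$. For a parameter $\theta$, put
$V_\theta(s)=\max_a\langle\phi(s,a),\theta\rangle$. An action attaining this maximum is
greedy for $\theta$, with ties broken by a fixed rule. A deterministic system is an MDP
with no randomness in its transitions or rewards.

\paragraph{Interacting with an MDP.}
The learner knows the state space, the action set, $s_0$ and $\phi$. It learns about
transitions and rewards by running trajectories from $s_0$, each of which counts as $H$
samples.

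\paragraph{The Memory Model.}
Before trajectory $t$, a \emph{$B$-bit algorithm} holds a string $\mu_t\in\{0,1\}^B$. It
chooses each action from $\mu_t$ and the current trajectory so far. It then computes
$\mu_{t+1}$ from $\mu_t$ and the completed trajectory. The returned policy is computed
from the last string. All these maps may also depend on $t$, on $\phi$ and on an unlimited
random string that is independent of the MDP. Neither computation nor workspace within a
trajectory is charged.

\section{Hardness Results}\label{sec:lb}

We reduce from a search problem, which we state first. Section~\ref{sec:one} treats $k=1$
without misspecification, and Section~\ref{sec:k} treats general $k$.
Section~\ref{sec:maze} shows that the search problem is hard.

\begin{definition}[HIDDEN-PATH]
An instance of width $N$ and depth $T$ consists of a root list in $[N]^N$, maps
$\Gamma_t:[N]\to[N]^N$ for $t\in[T-1]$, and names $z_0,\dots,z_{T-1}\in[N]$. The root list
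contains $z_0$, and
\begin{equation}\label{eq:unique}
\Gamma_t(y)\text{ contains }z_{t+1}\quad\text{if and only if}\quad y=z_t.
\end{equation}
In a \emph{walk}, an explorer picks $y_0$ from the root list, sees $\Gamma_0(y_0)$, picks
$y_1$ from that list, and so on. The walk \emph{succeeds} if $y_{T-1}=z_{T-1}$. The
explorer sees only the lists and is not told whether it has succeeded.
\end{definition}

A $B$-bit explorer is defined in the same way as a $B$-bit algorithm. Let $C$ be a
sufficiently large absolute constant. Call a triple of integers $(N,B,T)$
\emph{admissible} if $16\le T\le B\le N2^{-C\sqrt{\log N}}$, and set
\[
F(N,B,T)=N\,(N/B)^{\lfloor\log T\rfloor-4}\;T^{-C\sqrt{\log N}}.
\]

\begin{lemma}\label{lem:hp}
For every admissible $(N,B,T)$ there is a distribution over instances of width $N$ and
depth $T$, all with the same root list, such that the following holds. Any $B$-bit explorer
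making at most $F(N,B,T)+1$ walks has a successful walk with probability at most $0.03$.
\end{lemma}

\subsection{Warmup: Hardness Result without Misspecification}\label{sec:one}

\begin{theorem}\label{thm:one}
Let $(d,B,H)$ be admissible. For every $B$-bit algorithm using at most $F(d,B,H)$
trajectories, there is a deterministic system on which its suboptimality is $1$ with
probability at least $0.9$. The system satisfies Assumption~\ref{as} with $k=1$ and
$\eps=0$, and it has $\|\phi\|_2\le1$.
\end{theorem}

\paragraph{The Hard Instance.}
Draw an instance from Lemma~\ref{lem:hp} with $N=d$ and $T=H$. The states of each level
are all the lists in $[N]^N$, and $s_0$ is the root list. At level $h<H-1$, action
$a\in[N]$ leads from $s$ to $\Gamma_h(s[a])$. The only nonzero reward is $1$, paid at the
last level when $s[a]=z_{H-1}$. Put $\phi(s,a)=\mathbf e_{s[a]}$. By \eqref{eq:unique} and
backward induction,
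\[
Q^*(s,a)=\mathbb I\bigl[s[a]=z_h\bigr]=\langle\phi(s,a),\mathbf e_{z_h}\rangle
\]
at every state of level $h$. The states and features do not depend on the instance.

\paragraph{The Lower Bound.}
Run the algorithm while reporting zero rewards to it, and then run its returned policy
once. This is a $B$-bit explorer, and it agrees with the real run until a walk succeeds.
By Lemma~\ref{lem:hp}, the returned policy has value $0$ with probability at least $0.97$.
Averaging over the instance proves Theorem~\ref{thm:one}.

The large action set can be traded for a factor $\log d$ in the horizon
(Appendix~\ref{app:two}).

\begin{proposition}\label{prop:two}
If also $H\ge2\log d$, then Theorem~\ref{thm:one} holds with two actions, with $F(d,B,H)$
replaced by $d\,(d/B)^{\lfloor\log(H/\log d)\rfloor}H^{-C\sqrt{\log d}}$.
\end{proposition}

\subsection{Hardness Result for General Sparsity}\label{sec:k}

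\begin{theorem}\label{thm:k}
Let $N=\lfloor d/k\rfloor^k$. Suppose that $(N,B,T)$ is admissible, $T$ divides $H$, and
$0<\eps\le1/(4kH)$. For every $B$-bit algorithm using at most $F(N,B,T)$ trajectories,
there is a deterministic system satisfying Assumption~\ref{as} on which, with probability
at least $0.9$, its suboptimality is at least
\[
\Bigl(2+\frac1{kT}\Bigr)H\eps.
\]
If also $\eps\le1/(4H\sqrt d)$, the system has $\|\phi\|_2\le1$. Without this extra
condition, the statement holds with $\|\phi\|_2\le1$ for $N=\lfloor d/k\rfloor^{k-1}$.
\end{theorem}

Theorem~\ref{thm:main} uses $T=H$. Smaller values of $T$ show that the exponent grows at
least like $\log(1/c)$ for targets $(2+c)H\eps$ with a small constant $c$. The proof is in
Appendix~\ref{app:k}.

\paragraph{The Hard Instance.}
Split the levels into $H/T$ blocks of length $T$, and give each block an independent
instance from Lemma~\ref{lem:hp}. For $h=iT+t$ with $t\in[T]$, write $z_h$ and $\Gamma_h$
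for the name and map at position $t$ of block $i$.

The states of each level are the lists in $[N]^N$ and one more state $\bot$. The initial
state is the root list. An action is a pair $(a,\kappa)$ with
$a\in[N]\cup\{\mathsf{rest}\}$ and a \emph{key} $\kappa\in[M]$, where
$M=100H(\lfloor F(N,B,T)\rfloor+1)$. A secret key $\kappa^*$ is drawn uniformly and
independently.

A state-action pair is \emph{resting} if $s=\bot$ or $a=\mathsf{rest}$. Otherwise it is
\emph{on the path} if $s[a]=z_h$ and \emph{off the path} if not. For $t<T-1$, resting
pairs lead to $\bot$ and the others lead to $\Gamma_h(s[a])$. For $t=T-1$, every pair
leads to the root list of the next block, if there is one. With $\Delta=2\eps/k$, the
reward is
\[
r(s,(a,\kappa))=
\begin{cases}
2\eps\,\mathbb I[\kappa=\kappa^*]+\Delta\,\mathbb I[t=T-1]&\text{on the path},\\
2\eps\,\mathbb I[\kappa=\kappa^*]&\text{resting},\\
0&\text{off the path}.
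\end{cases}
\]

Let $q=\lfloor d/k\rfloor$, and let $q_0=q$ (for the last claim of the theorem, let
$q_0=1$). Identify $[N]$ with $[q_0]\times[q]^{k-1}$, and index $kq$ of the $d$
coordinates by $[k]\times[q]$. Put
\[
\psi(y)=\frac1{\sqrt k}\sum_{j\in[k]}\mathbf e_{(j,y[j])},\qquad
\omega=\sqrt k\sum_{x\in[q_0]}\mathbf e_{(0,x)},\qquad
v_h=2\eps(H-h-1)+\Delta\Bigl(\frac HT-i-1\Bigr).
\]
We take $\theta_h^*=\psi(z_h)$ and
\[
\phi(s,(a,\kappa))=
\begin{cases}
(v_h+\eps)\,\omega&\text{resting},\\
(v_h+\Delta-\eps)\,\omega+2\eps\,\psi(s[a])&\text{otherwise}.
\end{cases}
\]
These features depend on neither the instances nor $\kappa^*$.

\paragraph{The Lower Bound.}
The learner is unlikely ever to try $\kappa^*$. This costs it $2H\eps$, whatever its
memory. To come close to that benchmark, it must collect the reward $\Delta$ in most
blocks, and each such reward requires a successful walk.

\subsection{Hardness Result for HIDDEN-PATH}\label{sec:maze}

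\paragraph{The Hard Instance.}
Fix an integer $D\ge1$ and powers of two $W\ge16$ and $m\ge4$. For $j=1,\dots,D$, fix an
integer $p_j\ge1$ and a power of two $b_j$ with
\begin{equation}\label{eq:par}
b_j\ge16\log W,\qquad m\,b_j^{\,p_j+1}\le W.
\end{equation}
In particular $b_j\ge64$. We will take $W$ slightly below $N$ and $m$ slightly above $B$.
Let $R_j=p_1+\dots+p_j$, with $R_0=0$ and $R=R_D$.

A \emph{gate} is a pair $(o,b)$, with \emph{order} $o$ and \emph{fan-out} $b$. Let $G_0$
be the empty sequence of gates, and let $G_j$ be the concatenation
\[
G_{j-1},\quad
\underbrace{(R_j,b_j),\ (R_j-1,b_j),\ \dots,\ (R_{j-1}+1,b_j)}_{\text{the staircase of }G_j},
\quad G_{j-1}.
\]
The sequence $G_D$ has $L=\sum_jp_j2^{D-j}$ gates, numbered from $1$.

The \emph{maze} has layers $0,\dots,L$, each a copy of $\{0,\dots,R\}\times[W]$. The first
coordinate of a vertex is its \emph{rank}. Gate $\ell$, say $(o,b)$, gives each vertex
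$(\rho,x)$ of layer $\ell-1$ an ordered list of $b$ children in layer $\ell$, in two
steps.
\begin{enumerate}
\item Draw $Y_1,\dots,Y_b$ uniformly from $[W]$, and let child $a$ be
$(\min\{\rho,o-1\},Y_a)$.
\item If $\rho\ge o$, overwrite one uniformly random position with $(\rho,x)$. Call this
edge \emph{straight}.
\end{enumerate}
Ranks never increase along an edge. The only edge into a vertex of rank $R$ is straight.

The vertices of each layer are named by a bijection to $[(R+1)W]$. This bijection is fixed
in layer $0$ and uniformly random in every other layer. The \emph{goal} is the vertex
$(R,x^*)$ of layer $L$, for a uniform $x^*$. All random choices are independent. A walk
starts at any rank-$R$ vertex of layer $0$ and continues to layer $L$. At each vertex it
sees only the list of the children's names.

\paragraph{The Lower Bound.}
Let $X(\ell,\rho)$ be the set of vertices of layer $\ell$ with rank at least $\rho$. When
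we count visited vertices, we count distinct ones. Suppose gate $\ell$ is $(o,b)$, and
$\ell'\ge\ell$ is such that gates $\ell+1,\dots,\ell'$ all have order less than $o$. Call
a sequence of walks \emph{lucky for $(\ell,\ell')$} if it visits
\begin{itemize}
\item at least $m$ vertices of $X(\ell',o)$,
\item at most $mb/64$ vertices of $X(\ell',o-1)$, and
\item at most $W/(64b)$ vertices of $X(\ell-1,o-1)$.
\end{itemize}

\begin{lemma}\label{lem:gate}
For any deterministic explorer with unlimited memory, the probability that some initial
segment of its walks is lucky for $(\ell,\ell')$ is at most $2^{1-m}$.
\end{lemma}

The lemma leaves two ways to carry $m$ straight edges of gate $\ell$ through to layer
$\ell'$. The explorer can guess, and carry about $mb$ children that far. Or it can visit
about $W/b$ parents, and recognize the decoys when their names repeat.

With one gate between the two copies of $G_{j-1}$, these options multiply the cost by about
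$b$ and $W/(mb)$. The smaller of the two is at most $\sqrt{W/m}$. In a staircase of $p$
gates, guessing at gate $i$ creates $b$ times as much work at gate $i+1$. Looking for
repeats at gate $i$ requires about $W/b^i$ vertices at the end of the first copy. When
$W=mb^{p+1}$, every combination of the two options multiplies the cost by about
$b^p=(W/m)^{p/(p+1)}$. The next lemma makes this precise.

\begin{lemma}\label{lem:maze}
Let $K=\prod_{j=1}^D(b_j/64)^{p_j}$. A $B$-bit explorer making $n$ walks visits the goal
with probability at most
\[
\frac n{KW}+\frac mW+nL\,2^{B+1-m}.
\]
\end{lemma}

To deduce Lemma~\ref{lem:hp}, we take $p_j+1=j(j+1)$, up to a cap. Then $L<7\cdot2^D$, and
the losses $1/(j(j+1))$ in the exponent sum to less than $1$. The three lemmas are proved
in Appendices~\ref{app:gate}--\ref{app:hp}.

\section{Main Algorithm}\label{sec:ub}

\begin{algorithm}[htb]
\caption{Recursive search over groups of parameters}\label{alg}
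\begin{algorithmic}[1]
\STATE \textbf{Input:} $\phi$, $k$, $\en$, group size $w$, batch size $n_0$.
\STATE For each group $I$ in turn, call $\Ext(\{(\theta):\theta\in I\},0,H,\{\mathbf 0\})$.
Keep the returned candidate of largest score, and output its policy at the end.
\STATE \textbf{Procedure} $\Ext(\cT,h,h',I)$: start with an empty table $\cT_{\rm out}$.
\IF{$h'=h+1$}
  \FOR{each candidate $c$ in $\cT$}
    \STATE Collect $n_0$ new trajectories with the policy of $c$.
    \STATE For each $\theta\in I$, offer $(c,\theta)$ to $\cT_{\rm out}$ with score
    $\hat J(c,\theta)$.
  \ENDFOR
\ELSE
  \STATE Let $\bar h=\lfloor(h+h')/2\rfloor$.
  \FOR{each group $I'$}
    \STATE Let $\cT'=\Ext(\cT,h,\bar h,I')$.
    \STATE Offer each entry of $\Ext(\cT',\bar h,h',I)$, with its score, to $\cT_{\rm out}$.
  \ENDFOR
\ENDIF
\STATE Return $\cT_{\rm out}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Overview.}
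For each set of $k$ coordinates, take a smallest $\en$-net of the unit sphere on those
coordinates. Let $\cP$ be the union of these nets. In this section $N=|\cP|$, and the
usual volume bound gives $N\le\binom dk(1+2/\en)^k$. Partition $\cP$ into
$g=\lceil N/w\rceil$ \emph{groups} of size at most $w$.

A \emph{candidate} at level $h$ is a sequence $c=(\theta_0,\dots,\theta_h)$ of elements of
$\cP$, except that $\theta_H=\mathbf 0$, with $V_{\mathbf 0}\equiv0$. Its policy is greedy
for $\theta_i$ at each level $i\le h$ and takes a fixed action afterwards. Define
\[
J(c)=\E\Bigl[\sum_{i<h}r_i+V_{\theta_h}(s_h)\Bigr]
\]
under this policy. At level $H$, this is the value of the policy. The \emph{score}
$\hat J(c)$ averages the bracketed quantity over $n_0$ trajectories, after rounding each
term to the nearest multiple of $\es$.

A \emph{table} holds at most one candidate for each last parameter. A candidate that is
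\emph{offered} to a table is stored if its slot is empty or holds a lower score. In
Algorithm~\ref{alg}, $\Ext(\cT,h,h',I)$ takes a table at level $h$ and returns a table at
level $h'$ with one entry for each parameter in $I$.

\begin{theorem}\label{thm:ub}
Let $\en,\es,\delta\in(0,1)$ and $1\le w\le N$, and set
$n_0=\lceil18\es^{-2}\ln(4HN^{2+\lceil\log H\rceil}/\delta)\rceil$. Under
Assumption~\ref{as}, with probability at least $1-\delta$, Algorithm~\ref{alg} has
suboptimality at most $2H(\eps+\en+\es)$. It uses at most
$2n_0HNg^{\lceil\log H\rceil}$ trajectories and
$O\bigl(w\log(2H)(H\log N+\log n_0)\bigr)$ bits.
\end{theorem}

The proof is in Appendix~\ref{app:ub}. We outline its two parts here.

\paragraph{Sample Complexity.}
Each call makes $g$ recursive calls on each half of its interval. This gives at most
$Hg^{1+\lceil\log H\rceil}$ calls on intervals of length one, each of which uses at most
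$wn_0$ trajectories. Only $O(\log(2H))$ tables are stored at any time.

\paragraph{Suboptimality of the Returned Policy.}
Let $\hat\theta_h$ be the net point for $\theta_h^*$. Appending $\hat\theta_{h+1}$ to a
candidate that ends in $\hat\theta_h$ lowers $J$ by at most $2(\eps+\en)$, whatever the
earlier parameters are. \citet{dyw} use this Bellman inequality to show that their
algorithm retains $\hat\theta_h$. Here it shows that one candidate per last parameter is
enough.

\paragraph{Implications.}
We can now combine the upper and lower bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:ub} with $\delta=1/2$ and $\en=\es=\eps/(5kH)$. Then
$N=\Theta(d^k)$ and $n_0=O(\log d)$. The memory allows $w=\Omega(d^\beta/\log d)$, so
$g\le d^{k-\beta+o(1)}$. This gives the upper bound. For the lower bound, apply
Theorem~\ref{thm:k} with $T=H$. The triple is admissible for large $d$, and the last factor
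of $F$ is $d^{-o(1)}$. For $k=1$, $\eps=0$ and target $\eta\in(0,1)$, take
$\en=\es=\eta/(5H)$ and use Theorem~\ref{thm:one} instead.
\end{proof}

\begin{remark}
The same theorems cover growing horizons. If $H\to\infty$, $H=d^{o(1)}$ and $\eps=1/(4kH)$,
they give $n(d)=d^{(k-\beta+o(1))\log H}$. With unrestricted memory we can take $w=N$.
Algorithm~\ref{alg} then uses $\widetilde O(H^2N\es^{-2})$ samples, which saves a factor
$H$ over \citet{dyw}, up to logarithms.
\end{remark}

\section{Conclusion}

The memory used by the algorithm of \citet{dyw} cannot be reduced by any power of $d$
without losing polynomial sample complexity. With $B$ bits, the number of samples is
$d^k(d^k/B)^{\log H\pm O(1)}$.

Some questions remain. Our two exponents of $d^k/B$ differ by at most $5$. For $k\ge2$,
the threshold $d^k$ is proved for suboptimality close to $2H\eps$. For looser targets, and
for $\eps=0$, we obtain only the threshold $d$ of Theorem~\ref{thm:one}. Finally, when
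$\|\phi\|_2\le1$ and $\eps$ does not shrink with $d$, we place the threshold only between
$d^{k-1}$ and $d^k$.

\appendix

\section{Proofs in Section~\ref{sec:lb}}

\subsection{Proof of Theorem~\ref{thm:k}}\label{app:k}

\begin{proof}
\emph{Optimal values.} We claim that at level $h=iT+t$,
\[
Q^*(s,(a,\kappa))=
\begin{cases}
v_h+\Delta+2\eps\,\mathbb I[\kappa=\kappa^*]&\text{on the path},\\
v_h+2\eps\,\mathbb I[\kappa=\kappa^*]&\text{resting},\\
v_h&\text{off the path}.
\end{cases}
\]
This holds at the last level, where $v_h=0$. Suppose it holds at level $h+1$. There
$V^*(s)=v_{h+1}+2\eps+\Delta$ if $s$ is a list containing $z_{h+1}$, and
$V^*(s)=v_{h+1}+2\eps$ otherwise. If $t<T-1$, then $v_h=v_{h+1}+2\eps$, and by
\eqref{eq:unique} the next state contains $z_{h+1}$ exactly when the pair is on the path.
If $t=T-1$, the next state is a root list, whose value is $v_{h+1}+2\eps+\Delta=v_h$.
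Adding the reward proves the claim in both cases. In particular,
$V^*(s_0)=2H\eps+\Delta H/T\le3H\eps<1$, so all total rewards lie in $[0,1]$.

\emph{Approximation error.} Each $\psi(y)$ is a $k$-sparse unit vector. We have
$\langle\omega,\psi(z)\rangle=1$ and
$\langle\psi(y),\psi(z)\rangle=1-\mathrm{dist}(y,z)/k$, where $\mathrm{dist}$ is the
Hamming distance. So $\langle\phi,\theta_h^*\rangle$ equals $v_h+\eps$ at resting pairs and
\[
v_h+\eps+\Delta\bigl(1-\mathrm{dist}(s[a],z_h)\bigr)
\]
at the others. At resting pairs and on the path, the error is exactly $\eps$. Off the
path, the distance lies between $1$ and $k$, so the prediction lies in
$[v_h-\eps+\Delta,\,v_h+\eps]$.

\emph{Normalization.} The coefficient of $\omega$ has absolute value at most $3H\eps$. For
a $k$-sparse unit vector $\theta$, we have
$|\langle\omega,\theta\rangle|\le\sqrt k\|\theta\|_1\le k$. Hence
$|\langle\phi,\theta\rangle|\le3kH\eps+2\eps\le1$. Also
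$\|\phi\|_2\le4H\eps\sqrt{kq_0}$. This is at most $1$ if $q_0=1$, or if
$\eps\le1/(4H\sqrt d)$.

\emph{Suboptimality.} Add one trajectory in which the returned policy is run. First
consider the run with all the rewards $2\eps\,\mathbb I[\kappa=\kappa^*]$ deleted. It is
independent of $\kappa^*$ and takes at most $M/100$ actions. So it uses $\kappa^*$ with
probability at most $0.01$, and otherwise it coincides with the real run.

Now fix a block $i$ and condition on the instances of the other blocks. An explorer for
block $i$ can simulate the modified run, reporting zero rewards in that block. If the
algorithm rests, the explorer finishes its walk arbitrarily and discards what it sees. The
explorer uses $B$ bits, and the simulation is exact until the reward $\Delta$ of block $i$
is first collected. By Lemma~\ref{lem:hp}, that reward is ever collected with probability
at most $0.03$. By Markov's inequality, this happens in more than half of the blocks with
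probability at most $0.06$.

The system is deterministic, so the value of the returned policy is the reward of the
added trajectory. With probability at least $0.93$ it is at most $\Delta H/(2T)$, and the
suboptimality is then at least
\[
2H\eps+\frac{\Delta H}{2T}=\Bigl(2+\frac1{kT}\Bigr)H\eps.
\]
Averaging over the instances and the key gives a single system with this property.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gate}}\label{app:gate}

\begin{proof}
Let $U=\{(\rho,x):\rho\ge o-1\}$, viewed as a subset of every layer. No edge enters $U$
from outside. At gate $\ell$, all children of vertices in $U$ are in $U$. At gates
$\ell+1,\dots,\ell'$, each vertex in $U$ has a straight edge. Its other children lie
outside $U$, and their distribution is the same for all vertices in $U$.

\emph{Step 1: reduction to a query game.} The \emph{record} of $u\in U$ consists of its
names in layers $\ell,\dots,\ell'$ and, for each of the gates $\ell+1,\dots,\ell'$, the
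position of its straight edge and the ordered list of its other children. Let $Z$ consist
of the following data:
\begin{itemize}
\item all names in layers other than $\ell,\dots,\ell'$, and all edges of gates other than
$\ell,\dots,\ell'$;
\item the names and outgoing edges of all vertices outside $U$;
\item the unordered set of records.
\end{itemize}
The records are distinct, and they are exchangeable given the first two items. So, given
$Z$, the assignment of records to $U$ is a uniform bijection. It is independent of the
edges leaving $U$ at gate $\ell$, which are uniform over their possible values. Fix $Z$.
Then the pair consisting of the assignment and these edges is uniform on a finite set.

A player who knows $Z$ may make two kinds of queries, and never repeats one.
\begin{itemize}
\item \emph{Opening} a vertex $u\in U$ of layer $\ell-1$ returns the list of its children's
names.
\item \emph{Testing} a name that occurs in an opened list returns the vertex of layer
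$\ell$ with that name. The test is \emph{positive} if this vertex has rank at least $o$.
\end{itemize}
The player can simulate the explorer. It knows the current vertex up to layer $\ell-1$. If
that vertex is outside $U$, then $Z$ determines everything the walk sees afterwards.
Otherwise the player opens it. The walk moves to some name $y$, which determines a record.
That record and $Z$ determine the lists seen along straight edges before layer $\ell'$. If
the walk takes another edge, it reaches a known vertex outside $U$. If it goes straight to
layer $\ell'$, the player tests $y$ and learns the current vertex. In either case $Z$
suffices from then on.

Thus openings correspond to visited vertices of $X(\ell-1,o-1)$, tests to those of
$X(\ell',o-1)$, and positive tests to those of $X(\ell',o)$. Stop the player before it
exceeds $W/(64b)$ openings or $mb/64$ tests. It remains to show that it makes at least $m$
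positive tests with probability at most $2^{1-m}$.

\emph{Step 2: few lists have many repeats.} For each opened vertex, write down its row
$(Y_1,\dots,Y_b)$ as drawn before overwriting. Unopened rows are independent of everything
the player has seen. Listing the rows in order of opening, and adding fresh rows if
necessary, therefore gives an array of $W/(64b)$ rows with $W/64$ independent uniform
entries in total. Call a row \emph{crowded} if more than $b/4$ of its entries equal some
other entry of the array.

Fix a set of $m/4$ rows. Expose all other rows first, and then the $mb/4$ entries of these
rows one at a time. Each equals an earlier entry with conditional probability at most
$1/64$. Of the entries in these rows that equal some other entry, at least half equal an
earlier one. So all these rows are crowded with probability at most
\[
\binom{mb/4}{mb/32}64^{-mb/32}\le(8e/64)^{mb/32}\le2^{-mb/32}\le W^{-m/2},
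\]
using $b\ge16\log W$. There are at most $W^{m/4}$ sets of rows. Hence, except with
probability $W^{-m/4}\le2^{-m}$, fewer than $m/4$ rows are crowded.

\emph{Step 3: guesses rarely succeed.} At any time, call a position of an opened list
\emph{unresolved} if its name is untested and occurs at no other position of any opened
list. Call a test \emph{blind} if its name is at an unresolved position of a list with at
least $b/2$ unresolved positions.

Condition on the answers so far, and take two unresolved positions of one list. Swap the
children at these positions, and also swap the records of those two children. This changes
neither $Z$, nor any opened list of names, nor the answer to any earlier test. It is
therefore an involution on the equally likely outcomes that are consistent with the
answers. It exchanges the events that the first and the second position holds the straight
edge. So all unresolved positions of a list are equally likely to hold it.

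A vertex of layer $\ell$ with rank at least $o$ has exactly one incoming edge, which is
straight. Each list has at most one straight edge. A blind test is thus positive with
conditional probability at most $2/b$. The probability of at least $m/2$ positive blind
tests is at most
\[
\binom{mb/64}{m/2}(2/b)^{m/2}\le(e/16)^{m/2}\le2^{-m}.
\]

\emph{Step 4: the remaining tests.} A positive test is always made at an unresolved
position, and each list accounts for at most one positive test. If the test is not blind,
more than $b/2$ positions of its list are resolved. Then either the row is crowded, or the
list contains more than $b/4$ tested names that so far occur nowhere else. Charge each
tested name to the first list in which it appeared. The second case then applies to at most
$(mb/64)/(b/4)=m/16$ lists.

Outside the two exceptional events, the number of positive tests is less than
$m/2+m/4+m/16<m$.
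\end{proof}

\subsection{Proof of Lemma~\ref{lem:maze}}\label{app:maze}

\begin{proof}
Fix the explorer's random string. A \emph{window} is an interval of consecutive walks. Each
walk visits one vertex per layer, which gives the following \emph{splitting rule}. If a
window visits at least $am$ vertices of a set $X(\ell,\rho)$, for an integer $a$, then it
contains $a$ disjoint windows that each visit at least $m$ of them. To see this, cut
whenever the running count reaches a new multiple of $m$.

Each gate $\ell$ belongs to the staircase of exactly one copy of some $G_j$. Let $\ell'$ be
the last layer of that copy. The later gates of the copy have smaller order, so
Lemma~\ref{lem:gate} applies to $(\ell,\ell')$. For each time $t$ and each string
$\mu\in\{0,1\}^B$, starting the explorer at time $t$ with memory $\mu$ defines a
deterministic explorer that does not depend on the maze. Every window of the actual run is
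an initial segment for one of these $n2^B$ explorers. So, except with probability
$nL2^{B+1-m}$, no window is lucky for any of the $L$ pairs $(\ell,\ell')$. Assume that none
is.

Let $K_j=\prod_{i=1}^j(b_i/64)^{p_i}$. We prove the following by induction on $j$.
\begin{quote}
If a copy of $G_j$ has last layer $\ell'$, then every window that visits at least $m$
vertices of $X(\ell',R_j)$ has at least $mK_j$ walks.
\end{quote}
A copy of $G_0$ is a single layer and $K_0=1$, so the case $j=0$ is immediate. Let $j\ge1$,
and write $p=p_j$, $b=b_j$ and $\gamma=b/64$, which is a positive integer. Let $\ell_0$ be
the last layer of the first copy of $G_{j-1}$ inside this copy of $G_j$. For $1\le i\le p$,
gate $\ell_0+i$ has order $o_i=R_j-i+1$. Put $o_{p+1}=R_{j-1}$. We show, by downward
induction on $i$, that a window visiting at least $m$ vertices of $X(\ell',o_i)$ has at
least $\gamma^{p+1-i}mK_{j-1}$ walks.

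For $i=p+1$, this is the hypothesis for the second copy of $G_{j-1}$. For $i\le p$, the
window is not lucky for $(\ell_0+i,\ell')$, so one of two cases holds.
\begin{itemize}
\item The window visits more than $\gamma m$ vertices of $X(\ell',o_{i+1})$. The splitting
rule and the statement for $i+1$ give the bound.
\item The window visits more than $W/(64b)$ vertices of $X(\ell_0+i-1,o_{i+1})$. Ranks do
not increase, so a walk to such a vertex passes through $X(\ell_0,R_{j-1})$. Each vertex of
layer $\ell_0$ has at most $b^{i-1}$ descendants in layer $\ell_0+i-1$. By \eqref{eq:par},
the window therefore visits at least
\[
\frac W{64\,b^i}\ge\frac{m\,b^{p+1-i}}{64}\ge m\gamma^{p+1-i}
\]
vertices of $X(\ell_0,R_{j-1})$. The splitting rule and the hypothesis for the first copy
of $G_{j-1}$ give the bound.
\end{itemize}
Taking $i=1$ completes the induction on $j$.

By the case $j=D$ and the splitting rule, the whole run visits at most $n/K+m$ vertices of
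$X(L,R)$. The goal is uniform among the $W$ vertices of this set. It is independent of the
edges and names, and hence of the run. The lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hp}}\label{app:hp}

\begin{proof}
Let $\sigma=\sqrt{\log N}$. Admissibility gives $\sigma\ge C$, so $\sigma$ is large. It
also gives $B\le N2^{-4\sigma}$.

\emph{Parameters.} Let $W$ be the largest power of two that is at most $N2^{-\sigma}$. Let
$m$ be the smallest power of two that is at least $B+2\sigma^4$. Then $m\le2^{\sigma-1}B$,
and
\[
\lambda:=W/m\ \ge\ (N/B)\,2^{-2\sigma}\ \ge\ 2^{2\sigma}.
\]
Put $\bar p=\lfloor(\log\lambda)/\sigma\rfloor$. Then $2\le\bar p\le\sigma$ and
$2^\sigma\le\lambda^{1/\bar p}\le2^{2\sigma}$. Set
\[
D=\lfloor\log T\rfloor-3,\qquad p_j=\min\{j(j+1),\bar p\}-1,
\]
and let $b_j$ be the largest power of two that is at most $\lambda^{1/(p_j+1)}$. Since
$b_j\ge2^{\sigma-1}\ge16\sigma^2$, condition \eqref{eq:par} holds. We have
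$D+2\le\sigma^2$, so $R+1\le\sigma^3\le2^\sigma$ and $(R+1)W\le N$. Also
\[
L<2^D\sum_{j\ge1}(j^2+j-1)2^{-j}=7\cdot2^D<T.
\]

\emph{The instance.} The root list holds the names of the rank-$R$ vertices of layer $0$.
For $t<L$, let $\Gamma_t(y)$ list the children's names of the vertex named $y$ in layer
$t$. Pad each list to length $N$ by repeating its first entry. If $y\ge(R+1)W$ or $t\ge L$,
let $\Gamma_t(y)=(y,\dots,y)$. Let $z_t$ be the name of $(R,x^*)$ in layer $\min\{t,L\}$.
Only straight edges enter vertices of rank $R$, so \eqref{eq:unique} holds. A walk succeeds
exactly when it visits the goal.

\emph{The bound.} We have $b_j/64\ge2^{-7}\lambda^{1/(p_j+1)}$, $R\le D\sigma$, and
$\sum_j1/(p_j+1)\le1+D/\bar p$. Therefore
\[
K\ \ge\ \lambda^{D-1-D/\bar p}\,2^{-7D\sigma}\ \ge\ \lambda^{D-1}2^{-9D\sigma}.
\]
Using $W\ge N2^{-\sigma-1}$, $2^D\le T/8$ and $C\ge11$, we obtain
\[
KW\ \ge\ N(N/B)^{D-1}2^{-11D\sigma}\ \ge\ 200\,F(N,B,T).
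\]
Since also $KW\ge200$, the explorer makes $n\le KW/100$ walks. The first two terms in
Lemma~\ref{lem:maze} are then at most $0.01$ each. For the third, $K\le\lambda^D$ and
$L\le N$ give $nL\le N^{D+2}\le2^{\sigma^4}$. So that term is at most
$2^{1-\sigma^4}\le0.01$.
\end{proof}

\section{Proofs in Section~\ref{sec:ub}}\label{app:ub}

\subsection{Proof of Theorem~\ref{thm:ub}}

\begin{proof}
\emph{Samples and memory.} Let $A(x)$ be the number of calls of length one that arise from
a call with $h'-h=x$. Then $A(1)=1$ and
$A(x)=g\bigl(A(\lfloor x/2\rfloor)+A(\lceil x/2\rceil)\bigr)$ for $x\ge2$. By induction,
$A(x)\le xg^{\lceil\log x\rceil}$. The algorithm makes $gA(H)$ such calls. Each uses at
most $wn_0$ trajectories and computes at most $w^2$ scores. Since $gw\le2N$, the bound on
trajectories follows, and there are at most $2HN^{2+\lceil\log H\rceil}$ scores.

At most $\lceil\log H\rceil+1$ calls are active at once. Each stores $O(w)$ candidates,
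scores, running sums and counters. A candidate takes $O(H\log N)$ bits. A running sum is
$\es$ times an integer of size $O(n_0/\es)=O(n_0^2)$, so it takes $O(\log n_0)$ bits, as
does a score.

\emph{Concentration.} The distribution of the terms averaged in $\hat J(c,\theta)$ is the
same under the policies of $c$ and of $(c,\theta)$. Given the past, these terms are
independent, have mean $J(c,\theta)$, and lie in $[-1,2]$ before rounding. Rounding changes
their average by at most $\es/2$. By Hoeffding's inequality, a score has error greater than
$\es$ with probability at most $2\exp(-n_0\es^2/18)$. With probability at least $1-\delta$,
all scores therefore have error at most $\es$. Assume this from now on.

\emph{One step.} Let $\eps'=\eps+\en$. Choose $\hat\theta_h\in\cP$ within distance $\en$ of
$\theta_h^*$ and supported on the same $k$ coordinates, and put $\hat\theta_H=\mathbf 0$.
The difference $\hat\theta_h-\theta_h^*$ is $k$-sparse, so
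$|\langle\phi,\hat\theta_h\rangle-Q^*|\le\eps'$ at level $h$. If $h<H-1$ and $a_h$ is
greedy for $\hat\theta_h$, then
\[
V_{\hat\theta_h}(s_h)\le Q^*(s_h,a_h)+\eps'
\le\E\bigl[r_h+V_{\hat\theta_{h+1}}(s_{h+1})\bigm|s_h,a_h\bigr]+2\eps'.
\]
For $h=H-1$, the same holds with $\eps'$ in place of $2\eps'$. Let $\xi_h=2\eps'$ for
$h<H-1$ and $\xi_{H-1}=\eps'$. Every candidate $c$ at level $h$ that ends in $\hat\theta_h$
then satisfies
\begin{equation}\label{eq:step}
J(c,\hat\theta_{h+1})\ge J(c)-\xi_h.
\end{equation}

\emph{The recursion.} Suppose that $\cT$ contains a candidate $c$ ending in $\hat\theta_h$,
and that $\hat\theta_{h'}\in I$. We claim that the entry of $\Ext(\cT,h,h',I)$ ending in
$\hat\theta_{h'}$ has score at least
\[
J(c)+\es-\sum_{i=h}^{h'-1}(\xi_i+2\es).
\]
For $h'=h+1$, this follows from \eqref{eq:step}. For longer intervals, consider the
iteration in which $I'$ contains $\hat\theta_{\bar h}$. By induction and the accuracy of
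scores, $\cT'$ has an entry $c'$ ending in $\hat\theta_{\bar h}$ with
\[
J(c')\ge J(c)-\sum_{i=h}^{\bar h-1}(\xi_i+2\es).
\]
By induction again, the second recursive call returns an entry with at least the claimed
score. Later offers can only raise the score in that slot. This proves the claim.

Apply the claim to the top-level call whose group contains $\hat\theta_0$. There
$J((\hat\theta_0))\ge V^*(s_0)-\eps'$. The value of the returned policy is at least its
score minus $\es$, and hence at least
\[
V^*(s_0)-\eps'-\sum_{i\in[H]}(\xi_i+2\es)=V^*(s_0)-2H(\eps'+\es).\qedhere
\]
\end{proof}

\section{Additional Proofs}

\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}

\begin{proof}
Let $\tau=\sqrt{\log d}$, $N=\lfloor d2^{-2\tau}\rfloor$ and $\sigma=\sqrt{\log N}\le\tau$.
Admissibility of $(d,B,H)$ implies that $\sigma$ is large and that
$H\le B\le N2^{-4\sigma}$. Choose $W$, $m$, $\lambda$ and $\bar p$ as in
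Appendix~\ref{app:hp}. This time take $D=\lfloor\log(H/\log d)\rfloor$ and $p_j=\bar p-1$
for all $j$. Let the common fan-out $b$ be the largest power of two that is at most
$\lambda^{1/\bar p}$, so $b\le2^{2\tau}$. As before, $1\le D\le\sigma^2-2$, condition
\eqref{eq:par} holds, and $(R+1)W\le N$.

Replace the choice of a starting vertex by $\log W$ binary actions, and each choice of a
child by $\log b$ binary actions. A state consists of its level, the name of the current
vertex (if any), and the bits entered so far for the current choice. Since
$b^{\bar p}\le W$, the number of levels is
\[
\log W+(2^D-1)(\bar p-1)\log b\ \le\ 2^D\log W\ \le\ H.
\]
Each level has at most $Nb\le d$ state-action pairs. Give them distinct standard basis
vectors as features. Pay reward $1$ for the action that enters the goal, and $0$ elsewhere.
Fill each remaining level with one state that has zero features and zero rewards. At each
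level of the maze, exactly one state-action pair can lead to the goal. So
Assumption~\ref{as} holds with $k=1$ and $\eps=0$.

The calculation of Appendix~\ref{app:hp} now gives $K\ge\lambda^D2^{-9D\sigma}$. Using
$N\ge d2^{-3\tau}$, $2^D\le H/4$ and $C\ge19$, we get
\[
KW\ \ge\ N(N/B)^D2^{-13D\sigma}\ \ge\ d\,(d/B)^D2^{-19D\tau}
\ \ge\ 200\,d\,(d/B)^DH^{-C\tau}.
\]
An explorer can simulate the algorithm with zero rewards and then run its returned policy,
using at most $KW/100$ walks. As in Appendix~\ref{app:hp}, each term in
Lemma~\ref{lem:maze} is at most $0.01$. The argument of Section~\ref{sec:one} now finishes
the proof.
\end{proof}

\end{document}
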